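# Physical Depth from Unregistered Sections: Rigidity of Parallel Tissue Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Expression in a tissue section identifies its layer contours. It leaves open their physical spacing and the position of the section in the tissue. We show that the contours of several sections can determine both, provided that the layers are parallel surfaces in three dimensions.

For a continuous stack of parallel sections with unknown, smoothly varying placement, we classify all local ambiguities. Relative layer thickness is locally determined exactly when the sections are transnormal on no open set. The geometry that biases planar Hodge integration is therefore what makes calibration possible. The whole tissue is then determined up to congruence, unless its normals satisfy an explicit quadratic equation on some open set.

For generic layers, two non-perpendicular sections suffice, whereas one never does. Among reconstructions in which a layer normal joins the two sections, the contours determine, up to a similarity, the relative pose, unknown polynomial warps of any fixed degree, and the depth along the joining normals.

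Finally, consider unwarped sections and $C^\beta$ models, $\beta>2$, near a generic specimen. On nondegenerate regions, recovery is Lipschitz stable. With $N$ noisy spots per section, three-dimensional depth has local minimax rate $(\log N/N)^{\beta/(2\beta+2)}$, the rate for denoising a single section.

## 1 Introduction

Layered tissue is three-dimensional, but spatial transcriptomics usually measures it in thin sections. Belayer (Ma et al., 2022), GASTON (Chitra et al., 2025), and HodgeDepth (Anonymous, 2026) learn a scalar depth within a section. Under the single-index model, this depth is identifiable only up to monotone relabeling. HodgeDepth fixes a scale by unit-normal integration or by cumulative mass. Its authors note that their results establish neither physical calibration nor correspondence between sections.

Combining sections introduces a second ambiguity. Sliding successive slices sideways changes the reconstructed shape without changing any slice. Histologists call this the *banana problem* and usually resolve it with an external reference volume (Malandain et al., 2004; Pichat et al., 2018). We treat the two ambiguities together: *when do the local molecular axes of unregistered sections determine physical depth and three-dimensional shape?*

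HodgeDepth preserves contours when they are parallel within the section, a condition called transnormality. We place the parallelism assumption on the tissue instead. A plane meets curved parallel layers at a varying angle, so the resulting contours are usually not transnormal. Their varying spacing carries information about the missing dimension.

Our contributions are:

- **A classification for continuous stacks.** We give necessary and sufficient conditions for local recovery of relative thickness, and of the full geometry, under unknown smooth restacking (Theorem 1).
- **Reconstruction from two sections.** For generic parallel layers, two non-perpendicular sections joined by a normal determine their own pose and bounded-degree polynomial warps, up to a similarity. No landmarks or shared expression profile are needed (Theorem 2).
- **Stability and optimal estimation.** Near a generic unwarped specimen, and on nondegenerate regions, depth error is at most a constant times expression error. This yields the local minimax rate (Theorem 3).

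## 2 Related Work

**Depth and section alignment.** The closest work is HodgeDepth (Anonymous, 2026). We use its local axes and its curl criterion for transnormality. PASTE aligns slices by optimal transport (Zeira et al., 2022), and HoloGene fits a continuous three-dimensional expression field to slices (Zheng et al., 2026). We know of no earlier uniqueness theorem that recovers section placement and physical depth from unlabeled layer contours.

**Geometric inverse problems.** Extending an eikonal function from a plane is the classical method of characteristics (Evans, 2010). It requires the function's values, which are unknown here. The identities (2) below are standard in geometrical optics and optimal transport. Our results parallel two-view reconstruction (Longuet-Higgins, 1981) and the study of its ambiguous surfaces (Maybank, 1990), except that no point correspondences are given. Linear relations among normal lines characterize cylindrical, rotational, and helical surfaces (Pottmann & Wallner, 2001). A quadratic analogue appears in Theorem 1.

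**Tools.** Our notion of genericity follows the polynomial perturbations of Sauer et al. (1991). Recovering two point sets from their cross-distances is a bipartite rigidity problem (Bolker & Roth, 1980). The statistical step uses Stone (1982) and Fano's method (Tsybakov, 2009).

## 3 Sections of Parallel Layers

### 3.1 Physical depth and local axes

A *physical depth* is a $C^2$ function $d$ on an open set $\Omega\subset\mathbb R^3$ with $\|\nabla d\|=1$. Put $n=\nabla d$. Since $(n\cdot\nabla)n=0$, the integral curves of $n$ are straight. We call them *rays*.

A *section* is an embedding $\iota:U\to\Omega$ of an open window $U\subset\mathbb R^2$ whose image lies in a plane. It is *unwarped* if $\iota$ is isometric. With $u=d\circ\iota$, the mean expression is $f=m\circ u$, where $m:\mathbb R\to\mathbb R^p$ and $m'\ne0$. The Jacobian $m'(u)\nabla u^\top$ determines the span of $\nabla u$, which we call the *local axis*. Each section may have its own unknown profile $m$.

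### 3.2 Obliquity and transnormality

In an unwarped section, $r=\|\nabla u\|$ is the sine of the angle between the cutting plane and the layer. Where $r\neq0$, let $\mathbf t$ be the unit contour tangent obtained by rotating $\nabla u/r$ counterclockwise. Then

$$\operatorname{curl}(\nabla u/r)=\mathbf t\cdot\nabla\log r \tag{1}$$

(Anonymous, 2026, Eq. 16). The obstruction to unit-normal integration thus measures how the cutting angle varies along a contour.

One section cannot separate this angle from layer thickness. Every regular planar depth, with any relative spacing of its contours, comes from parallel layers (Proposition 4).

### 3.3 Links and integration across sections

Given two sections, put $c(x,y)=\|\iota_0(x)-\iota_1(y)\|$. The pair $(x,y)$ is a *link* if $\iota_0(x)$ and $\iota_1(y)$ are distinct points of one ray that is transverse to both planes. Choose the sign of $d$ so that it increases along the link. Then

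$$u_1(y)-u_0(x)=c,\qquad \nabla u_0(x)=-\nabla_xc,\qquad \nabla u_1(y)=\nabla_yc. \tag{2}$$

Transversality makes $\nabla_x\nabla_yc=-c^{-1}D\iota_0^\top(I-nn^\top)D\iota_1$ invertible. Following the flow of $n$ shows that nearby links form the graph of a $C^1$ diffeomorphism $y=Tx$.

Write $a=u_0(x)$ and $b=u_1(Tx)$. A link is *nondegenerate* if $x\mapsto(a,b)$ has invertible derivative. For unwarped parallel sections at distance $\tau$, we have $b-a=\tau/\sqrt{1-r^2}$. Nondegeneracy then means exactly that $r\ne0$ and the curl in (1) is nonzero.

Consider the bipartite graph whose vertices are contours and whose edges are links. By (2), link length is a gradient flow in the sense of Jiang et al. (2011), and physical depth is its potential. The proof of Theorem 2 shows that, for generic layers, no incorrect placement of the sections can satisfy (2).

## 4 From Local Axes to Three-Dimensional Geometry

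We state three results. Appendix A contains their proofs.

### 4.1 Classification of ambiguous stacks

Use coordinates $(x,w)\in\mathbb R^2\times\mathbb R$, and cut a $C^\infty$ physical depth by all horizontal planes. A *restacking* is a smooth map

$$F(x,w)=(R(w)x+s(w),\zeta(w)),\qquad R(w)\in O(2),\quad \zeta'\ne0.$$

A *competitor* on a connected open set $\Omega'\subset\Omega$ consists of a restacking $F$ and a smooth physical depth $\widetilde d$ on $F(\Omega')$ such that $\widetilde d\circ F$ and $d$ have the same local axes in every section. It is *trivial* if $F$ is an isometry and $\widetilde d\circ F=\pm d+\text{const}$.

The vector $P=(n_1,n_2,n_3,x_1n_2-x_2n_1)$ is constant along rays. Two conditions govern ambiguity:

- **(T)** The sections are transnormal: $\nabla_xd\wedge\nabla_xn_3=0$.
- **(Q)** There are constants $v\in\mathbb R^4$, $\mu\in\mathbb R$, and $\Lambda>-1$, with $v_3\ne0$ and $(v,\mu,\Lambda)\ne(\pm e_3,0,0)$, such that

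$$(v\cdot P+\mu)^2=n_3^2+\Lambda. \tag{3}$$

**Theorem 1** (Rigidity of stacks)**.**

*(a) Suppose (T) holds on no nonempty open set. Near each point where $\nabla_xd\ne0$, every competitor satisfies $\widetilde d\circ F=\lambda d+\gamma(w)$ for a constant $\lambda\neq0$. Thus ratios of layer thicknesses are locally determined.*

*(b) Suppose (T) holds near a point where $\nabla_xd\ne0$. For every smooth $g$ with $g'>0$, some local competitor equals a positive multiple of $g\circ d$ on the section through that point.*

*(c) All competitors on all connected open subsets of $\Omega$ are trivial if and only if neither (T) nor (Q) holds on any nonempty open set.*

### 4.2 Reconstruction from two warped sections

Let $\Sigma$ be a compact smooth surface, possibly with boundary, with unit normal $n_\Sigma$. Suppose $(\sigma,t)\mapsto\sigma+tn_\Sigma(\sigma)$ embeds $\Sigma\times[-H,H]$ as a shell. Fix two sections $\iota_i:U_i\to\mathbb R^3$, on bounded windows, that are polynomials of degree at most $k$. Assume that their images have closures in the interior of the shell and lie in distinct, non-perpendicular planes $\Pi_0,\Pi_1$.

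For a small polynomial $\pi$ on $\mathbb R^3$, displace $\Sigma$ by $\pi n_\Sigma$. Let $d_\pi$ be the signed normal coordinate in the interior of the displaced shell.

A *rival* is any physical depth $\widetilde d$ with two polynomial sections $\widetilde\iota_i$ of degree at most $k$, defined on nonempty open subsets of $U_i$, that reproduce the local axes of $d_\pi\circ\iota_i$. A rival need not be close to the truth.

**Theorem 2** (Two sections suffice)**.** *There is $k'=k'(k)$ such that the following holds for Lebesgue-almost every sufficiently small $\pi$ of degree at most $k'$. If a rival has at least one link, then*

$$\widetilde\iota_0=S\circ\iota_0,\qquad \widetilde\iota_1=S\circ\iota_1$$

*for one similarity $S$ of $\mathbb R^3$, of ratio $\lambda>0$. Every rival link is a true link. On the region swept by each connected family of rival links, $\widetilde d\circ S=\pm\lambda d_\pi+\mathrm{const}$. If the true and rival sections are unwarped, then $\lambda=1$.*

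We call $\pi$ *generic* if it avoids the null set constructed in Appendices A.3 and A.4. The link hypothesis excludes placing the sections in unrelated pieces of tissue. Some restriction on warps is also necessary, because a general smooth warp locally straightens any regular foliation.

### 4.3 Stability and the minimax rate

Fix $\beta>2$, $L>1$, open discs $U_0,U_1$, and $\iota_0(x)=(x,0)$. Let $\Theta$ consist of the tuples $\theta=(d,\iota_1,m_0,m_1)$ with the following properties.

1. $\|d\|_{C^\beta(\mathbb R^3)}\le L$, and $\iota_1:\mathbb R^2\to\mathbb R^3$ is an affine isometric embedding.
2. $\|m_i(0)\|\le L$, $\|m_i'\|_{C^{\beta-1}}\le L$, and $\|m_i(t)-m_i(t')\|\ge|t-t'|/L$.
3. Each $x\in\overline U_0$ has a link that leaves upward with increasing depth. Its length lies in $[1/L,L]$, and it meets both planes at angles at least $1/L$. It ends in $U_1$ at distance at least $1/L$ from $\partial U_1$. Moreover, $\|\nabla d\|=1$ within distance $1/L$ of the link.

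Put $f_i=m_i\circ d\circ\iota_i$ and $\Delta(\theta,\widetilde\theta)=\max_i\|f_i-\widetilde f_i\|_{L^\infty(U_i)}$.

Call $\theta_\star\in\Theta$ *generic* if it comes from a generic unwarped specimen of Section 4.2 by a rigid motion and a restriction of windows, with depth $\pm d_\pi$ near its closed windows and links. Every such specimen with a link gives an element of $\Theta$, for suitable discs, profiles, and $L$.

In the statistical model, each section has $N$ independent spots, uniform on a fixed square containing $\overline U_i$ in its interior. At each spot we observe $f_i$ plus independent standard Gaussian noise.

**Theorem 3** (Stability and optimal recovery)**.** *Let $\theta_\star$ be generic, and let $A\subset U_0$ be a closed disc whose links are nondegenerate. Write $\mathcal T_\theta$ for the solid region swept by the links of $\theta$ from $A$. There are $\epsilon_0,C>0$ with the following properties.*

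*(a) If $\theta,\widetilde\theta\in\Theta$ are within $\Delta$-distance $2\epsilon_0$ of $\theta_\star$, then*

$$\|\widetilde\iota_1-\iota_1\|_{L^\infty(U_1)}+\inf_{\kappa\in\mathbb R}\|\widetilde d-d-\kappa\|_{L^\infty(\mathcal T_\theta)}\le C\Delta(\theta,\widetilde\theta). \tag{4}$$

*(b) Let $r_N=(\log N/N)^{\beta/(2\beta+2)}$. An estimator that does not depend on $\theta_\star$ makes the left side of (4) at most $Cr_N$ with probability tending to one, uniformly over $\Delta(\theta,\theta_\star)\le\epsilon_0$.*

*(c) If $L$ is sufficiently large, depending on $\theta_\star$, no estimator has depth error $o_P(r_N)$ uniformly over this neighborhood.*

Unknown pose, unknown profiles, and the unobserved third dimension therefore cost only a constant factor relative to planar denoising.

## 5 Analytical Examples

**Ellipsoidal layers are rigid.** Let $d$ be the exterior distance to the ellipsoid $x_1^2/A_1+x_2^2/A_2+w^2/A_3=1$, where $A_1\ne A_2$. In the analytic coordinates $(n,d)$, with $h=(\sum_iA_in_i^2)^{1/2}$,

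$$w=n_3(A_3/h+d),\qquad P_4=(A_1-A_2)n_1n_2/h.$$

At fixed $d$ and fixed $n_3\notin\{0,\pm1\}$, the height varies with the azimuth of $n$. Hence (T) holds on no open set.

If (3) held on an open set, it would hold everywhere by analyticity. Then $v\cdot P$ would be constant on each circle of latitude. Comparing opposite points of a circle gives $v_1=v_2=0$, and then $v_4=0$. The remaining identity $(v_3n_3+\mu)^2=n_3^2+\Lambda$ has only the excluded solutions. Theorem 1(c) therefore applies. The ellipsoid alone can be sheared without changing its sections, but its family of parallel layers cannot.

**Ambiguous layers.** Concentric spheres satisfy (T). Layers parallel to a developable surface with Gauss image in $(n_1+n_3)^2=n_3^2+\tfrac12$ satisfy (Q). A horizontal shear turns them into parallel layers that are thinner by the factor $\sqrt{2/3}$.

## 6 Discussion and Conclusion

For parallel layers, physical calibration and section registration can be solved together from local axes. Failure of planar transnormality supplies the needed information.

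The model assumes exactly parallel layers. Real cortex departs from this assumption, particularly where it is strongly curved (Waehnert et al., 2014). Theorem 1 concerns a continuous stack, and Theorem 2 does not classify its exceptional set. The constants in Theorem 3 depend on the specimen, and its lower bound concerns depth rather than pose. We do not prove stability under unknown warps, give a computational guarantee, or report experiments.

# A Proofs and Supporting Results

## A.1 One section

**Proposition 4** (One section never suffices)**.** *Let $d_0$ be smooth near a compact planar set, and let $g$ be smooth with $g'>0$. For all small $\lambda>0$, the function $u=\lambda g\circ d_0$ extends to a physical depth near that set in $\mathbb R^3$.*

**Proof.** Choose $\lambda$ so that $\|\nabla u\|<1$, and set

$$\omega=\big(\nabla u,\sqrt{1-\|\nabla u\|^2}\big),\qquad X(x,t)=(x,0)+t\omega(x),\qquad d\circ X=u+t. \tag{5}$$

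The map $X$ is a diffeomorphism for small $t$. Since $\|\omega\|=1$, we have $\omega\cdot\mathrm dX=\mathrm du+\mathrm dt$. Thus $\nabla d\circ X=\omega$. □

The same construction extends a function from a line to a plane.

## A.2 Proof of Theorem 1

**The second eikonal equation.** Put $e=\widetilde d\circ F$. Write $R^\top R'=\alpha J$, where $Jx=(-x_2,x_1)$, and define

$$v(w)=(-R^\top s',\,1,\,-\alpha)/\zeta'\in\mathbb R^4.$$

By the chain rule, $\|\nabla\widetilde d\|=1$ is equivalent to

$$\|\nabla_xe\|^2+\big(v_1\partial_1e+v_2\partial_2e+v_3\partial_we+v_4\,Jx\cdot\nabla_xe\big)^2=1. \tag{6}$$

Every smooth $v$ with $v_3\ne0$ arises from a restacking, by integration. The restacking is an isometry exactly when $v\equiv\pm e_3$.

Near a point with $\nabla_xd\ne0$, equality of axes means that $e=G(t,w)$, where $t=d$ and $G_t\ne0$. With $q=n_3$, equation (6) becomes

$$\big(v(w)\cdot P+\mu(t,w)\big)^2=q^2+\Lambda(t,w),\qquad \mu=\frac{v_3G_w}{G_t},\quad \Lambda=\frac1{G_t^2}-1. \tag{7}$$

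**Part (a).** By hypothesis, $(t,w,q)$ are local coordinates on an open dense set. Removing a nowhere dense set, we may also assume that $q\ne0$ and $Z:=q^2+\Lambda>0$. On a coordinate box,

$$v(w)\cdot P=\pm\sqrt Z-\mu$$

with a fixed sign. Differentiate along rays using

$$\mathcal D=q^{-1}n\cdot\nabla=\partial_w+q^{-1}\partial_t.$$

Since $\mathcal DP=0$, we have $\mathcal D^j(v\cdot P)=v^{(j)}\cdot P$.

Fix $(t,w)$. The five vectors $v'(w),\dots,v^{(5)}(w)$ in $\mathbb R^4$ are dependent. Choose a relation $\sum_{j=1}^lc_jv^{(j)}(w)=0$ with $c_l=1$. For $q$ in an interval,

$$\pm\sum_{j=1}^lc_j\mathcal D^j\sqrt Z=\sum_{j=1}^lc_j\mathcal D^j\mu. \tag{8}$$

The right side is a Laurent polynomial in $q$. Because $\mathcal DZ=\mathcal D\Lambda$, induction gives

$$\mathcal D^j\sqrt Z=Z^{1/2-j}\big[\kappa_j(\mathcal D\Lambda)^j+ZB_j\big],\qquad \kappa_j=\prod_{i=0}^{j-1}(\tfrac12-i)\ne0,$$

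where $B_j$ is a Laurent polynomial in $q$ with coefficients smooth in $(t,w)$. The left side of (8) is therefore

$$\pm Z^{1/2-l}\big[\kappa_l(\Lambda_w+\Lambda_t/q)^l+ZB\big]$$

for a Laurent polynomial $B$.

Suppose $\Lambda(t,w)\ne0$. Then $q^2+\Lambda$ has two simple nonzero complex roots $\pm q_0$, so its square root is not a rational function. The bracket must vanish identically in $q$. Evaluating it at $\pm q_0$ gives $\Lambda_w\pm\Lambda_t/q_0=0$.

Thus $\nabla\Lambda=0$ wherever $\Lambda\ne0$. It follows that $\Lambda^2$, and hence $\Lambda$, is constant on the box. So $G_t$ has zero gradient on a dense subset of $\{\nabla_xd\ne0\}$, and by continuity on all of it. This gives $G=\lambda t+\gamma(w)$ locally.

**Part (b).** Under (T), the vector $\partial_w\nabla_xd=\nabla_xq$ is parallel to $\nabla_xd$. Hence $\nabla_xd/\|\nabla_xd\|$ does not depend on $w$. By (1) and $r^2=1-q^2$, this field is curl-free, so it locally equals $\nabla\rho(x)$.

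On the given section $w=w_*$, the depth is an increasing function of $\rho$. For small $\lambda>0$, the planar version of (5) gives a function $B(\rho,w)$ with $B_\rho^2+B_w^2=1$ and $B_\rho>0$ that equals $\lambda g\circ d$ at $w_*$. Take $F=\mathrm{id}$ and $\widetilde d=B(\rho(x),w)$.

**Part (c).** Suppose neither condition holds on an open set. In each box from part (a), $\Lambda$ is constant and $\mu$ depends only on $w$. Fix a height $w_*$. By (7), equation (3) holds on a patch of that section with coefficients $(v(w_*),\mu(w_*),\Lambda)$. The rays are transverse to the patch and $P$ is constant along them, so (3) holds on an open subset of $\mathbb R^3$.

Failure of (Q) forces $v(w_*)=\pm e_3$ and $\mu(w_*)=\Lambda=0$. Hence $v=\pm e_3$ and $\nabla e=\pm\nabla d$ on a dense set. Continuity and connectedness make the competitor trivial.

Conversely, suppose (T) or (Q) holds on an open set. If $\nabla_xd$ vanishes throughout that set, a horizontal shear is a nontrivial competitor. Otherwise shrink the set so that $\nabla_xd\ne0$. Under (T), apply part (b) with $g''>0$. Under (Q), use the restacking with constant vector $v$ and put

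$$e=(1+\Lambda)^{-1/2}(d+\mu w/v_3).$$

This solves (6), and it is trivial only for the excluded coefficients. □

## A.3 Generic layers have no false links

Let $\mathcal V$ be a small ball of polynomials of degree at most $k'$. Each point of the displaced shell has a *foot* $\sigma\in\Sigma$ that labels its ray. The depth and the foot are jointly smooth in the point and in $\pi\in\mathcal V$.

Put $u_i=d_\pi\circ\iota_i$. Call a window point *oblique* if its ray is neither tangent nor normal to the section plane. At such a point $\nabla u_i\ne0$, and the foot map is a local diffeomorphism from the window to $\Sigma$.

All numbers of points and dimensions of function spaces used below are bounded in terms of $k$. We choose $k'$ to be at least four times that bound.

**Lemma 5** (Polynomial perturbations)**.**

*(i) At any $M\le k'/4$ oblique points with distinct feet, the 3-jets of the $u_i$ depend submersively on $\pi$.*

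*(ii) For almost every $\pi$, oblique points are open and dense in both windows.*

*(iii) Let $\mathcal F$ be a space of analytic functions on a connected open set $\mathcal J$ of 3-jets, with $\dim\mathcal F\le k'/4$. For almost every $\pi$, no nonzero member of $\mathcal F$ vanishes along the jets of $u_0$, or of $-u_0$, over a nonempty open set of oblique points.*

**Proof.** Let $n_\pi$ be the normal of the displaced surface. Differentiate $X=\sigma+\pi(\sigma)n_\Sigma+d_\pi n_\pi$ in $\pi$ at fixed $X$, and take the inner product with $n_\pi$. This gives

$$\dot d_\pi=-(n_\Sigma\cdot n_\pi)\,\dot\pi(\sigma),$$

and the factor is nonzero for small $\pi$.

Polynomials of degree at most $4M-1$ realize arbitrary 3-jets at $M$ distinct points. To isolate one point, multiply a cubic by fourth powers of affine functions that vanish at the other points but not at that one. Since the foot maps are local diffeomorphisms, (i) follows.

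At any fixed point, $\nabla\dot d_\pi$ can be any vector orthogonal to the ray. Thus the ray direction depends submersively on $\pi$. The non-oblique directions form a null subset of the sphere. Applying this at all rational window points proves (ii).

For (iii), let $R_1,\dots,R_M$ be a basis of $\mathcal F$. The function $\det(R_i(z_j))$ is analytic and not identically zero on $\mathcal J^M$, so its zero set is null. By (i), the map from $(\pi,x_1,\dots,x_M)$ to the $M$ jets is a submersion wherever the points are oblique with distinct feet. By Fubini's theorem, for almost every $\pi$ the determinant vanishes only on a null set of such tuples. A nonzero member of $\mathcal F$ vanishing over an open set would make it vanish on an open set of tuples. □

**Lemma 6** (No false links)**.** *For almost every $\pi$ and every link $(x,y)$ of every rival, the points $\iota_0(x)$ and $\iota_1(y)$ lie on the same true ray.*

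**Proof.** Suppose the feet differ, and let $\widetilde T$ be the rival's local link map. By Lemma 5(ii), there is a nearby open set $V$ such that $V$ and $\widetilde TV$ consist of oblique points and the two foot maps are injective with disjoint images.

Locally $\widetilde u_0$ is a function of $u_0$. So on an arc of one contour $\{u_0=t\}$ in $V$, we have $\nabla\widetilde u_0=\lambda\nabla u_0$ for a constant $\lambda$.

Let $M_0=6\binom{k+2}{2}$ be the number of coefficients of $(\widetilde\iota_0,\widetilde\iota_1)$, and put $M=M_0+3$. Choose distinct points $x_1,\dots,x_M$ where the arc is crossed transversely by lines $\ell_j$ with rational coefficients. With $y_j=\widetilde Tx_j$, equation (2) and equality of axes give

$$
\begin{aligned}
u_0(x_j)-t&=0,\\
\nabla_x\widetilde c(x_j,y_j)+\lambda\nabla u_0(x_j)&=0,\\
\nabla_y\widetilde c(x_j,y_j)\wedge\nabla u_1(y_j)&=0.
\end{aligned} \tag{9}
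$$

Fix the lines. Regard (9) as $4M$ equations in $\pi$ and the $3M+M_0+2=4M-1$ further unknowns $x_j\in\ell_j$, $y_j$, $\widetilde\iota_0$, $\widetilde\iota_1$, $t$, and $\lambda$. Restrict to the open set on which:

- all $2M$ points are oblique with distinct feet;
- each line is transverse to the contour at $x_j$;
- $\widetilde c>0$, $\nabla_y\widetilde c\ne0$, and $\nabla_x\nabla_y\widetilde c$ is invertible at each pair.

Our solution lies in this set, and the system is a submersion there. Indeed, varying $x_j$ controls the first equation. Varying $y_j$ controls the second and leaves the first fixed. By Lemma 5(i), a variation of $\pi$ controls each third equation and leaves all the others fixed to first order.

The solutions therefore form a manifold of dimension $\dim\mathcal V-1$, whose projection to $\mathcal V$ is null. There are only countably many choices of lines. □

## A.4 Additive functions of links

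Let $\xi$ denote Euclidean coordinates on $\Pi_0$. A pair $(\xi,\eta)$ with $\|\eta\|<1$, together with a choice of side, determines a half-line with direction $\omega=(\eta,\pm\sqrt{1-\|\eta\|^2})$. Let $\mathcal X$ be the open set of half-lines from $\iota_0(U_0)$ that meet $\iota_1(U_1)$ transversely at positive distance. Both $(\xi,\eta)$ and the window coordinates $(x,y)$ are analytic local coordinates on $\mathcal X$.

If $\nu=(\nu',\nu_3)$ is a unit normal of $\Pi_1$, then $c=h(\xi)/(\nu\cdot\omega)$, where $h(\xi)\ne0$ is the signed distance to $\Pi_1$. Moreover,

$$\eta\cdot\partial_\eta(\nu\cdot\omega)=\nu'\cdot\eta\mp\nu_3\|\eta\|^2/\sqrt{1-\|\eta\|^2}.$$

Hence $\eta\cdot c_\eta$ vanishes on no open set.

Given a germ $u$, restrict functions on $\mathcal X$ to the graph $\eta=\nabla u(\xi)$, and put $a=u$ and $b=u+c$. If $(a,b)$ are coordinates and $K$ is analytic on $\mathcal X$, then $K_{ab}$ is an analytic function of the 3-jet of $u$.

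**Lemma 7** (Universal additivity)**.** *If $K_{ab}=0$ on a nonempty open set of 3-jets, then $K=\lambda c+\kappa$ for some constants $\lambda,\kappa$ on a nonempty open subset of $\mathcal X$.*

**Proof.** Shrink the set so that $\eta\cdot c_\eta\ne0$. With Hessians taken in $\xi$ after restriction to the graph, the chain rule gives

$$K_{ab}=(D^2K-K_aD^2a-K_bD^2b)(\partial_a,\partial_b).$$

Add to $u$ a small homogeneous cubic $\psi$ centered at the base point. The first derivatives of $a,b,K$ there do not change, and $K_{ab}$ changes by

$$D^3\psi(\partial_a,\partial_b,K_\eta-K_bc_\eta).$$

This vanishes for every $\psi$, so $K_\eta=\lambda c_\eta$ with $\lambda=K_b$. In particular, $\lambda$ is an analytic function of $(\xi,\eta)$ alone.

Along the contour direction $\eta^\perp$, the restricted functions satisfy $\mathrm dK=\lambda\,\mathrm dc$. The terms containing $D^2u$ cancel, leaving $(K_\xi-\lambda c_\xi)\cdot\eta^\perp=0$. Therefore, on an open subset of $\mathcal X$,

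$$\mathrm dK=\lambda\,\mathrm dc+\varrho\,\vartheta,\qquad \vartheta=\eta\cdot\mathrm d\xi,$$

for some function $\varrho$.

Take the exterior derivative and wedge with $\vartheta\wedge\mathrm dc$. This gives $\varrho\,\mathrm d\vartheta\wedge\vartheta\wedge\mathrm dc=0$. Up to sign, the four-form is $\eta\cdot c_\eta$ times the volume form, so $\varrho=0$.

Thus $K=\chi(c)$ locally. Since $c=b-a$, we obtain $0=K_{ab}=-\chi''(c)$. □

**Lemma 8** (Generic additivity)**.** *For almost every $\pi$, nondegenerate links are dense among true links. In addition, the following hold for every polynomial $Q(x,y)$ of degree at most $2k$ and every nonempty open family of nondegenerate links.*

*(i) If $(Q/c)_{ab}=0$ on the family, then $Q$ is a constant multiple of $c^2$.*

*(ii) If $Q>0$ and $(\sqrt Q)_{ab}=0$ on the family, then $Q$ is constant or a constant multiple of $c^2$.*

**Proof.** The Jacobian of $(a,b)$ is $\eta^\perp\cdot(c_\xi+D^2u\,c_\eta)$. It vanishes on no open set of jets, so Lemma 5 gives density.

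On each of the countably many components of the nondegenerate jets, apply Lemma 5(iii) to the span of the functions

$$(Q/c)_{ab},\qquad 2QQ_{ab}-Q_aQ_b\qquad(\deg Q\le2k).$$

The dimension of this span is bounded in terms of $k$, and the second function equals $4Q^{3/2}(\sqrt Q)_{ab}$ where $Q>0$. Either hypothesis therefore extends to an open set of jets. By Lemma 7, on an open set of pairs $(x,y)$,

$$Q=\lambda c^2+\kappa c\ \text{ in case (i)},\qquad Q=(\lambda c+\kappa)^2\ \text{ in case (ii)}.$$

Since $Q$ and $c^2$ are polynomials, it remains to show that $c$ does not locally agree with a polynomial $c^*$. Suppose it does. Then $(c^*)^2=c^2$ everywhere. For each relevant $y$ we have $\iota_1(y)\notin\Pi_0$, so $c(\cdot,y)$ never vanishes and $c^*(\cdot,y)=c(\cdot,y)$ on $\mathbb R^2$. By the triangle inequality, $c(\cdot,y)-c(\cdot,y')$ is then a bounded polynomial, hence constant. This contradicts the invertibility of $\nabla_x\nabla_yc$. □

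## A.5 Proof of Theorem 2

Take $\pi$ outside the null sets of Lemmas 5, 6, and 8. A rival with one link has an open family of links. By Lemma 6, the true positions of their endpoints lie on common true rays.

Shrink the family so that the endpoints are oblique and $\iota_0(x)\notin\Pi_1$. These pairs are then true links, and we may take them to be nondegenerate. Equality of axes gives $\widetilde u_i=G_i(u_i)$ locally. By (2),

$$\widetilde c=G_1(b)-G_0(a),$$

so $\widetilde c_{ab}=0$. The polynomial $\widetilde c^{\,2}$ is nonconstant. Lemma 8(ii) therefore gives $\widetilde c^{\,2}=\lambda^2c^2$ identically, with $\lambda>0$.

Rescale the rival by $1/\lambda$, and move both first planes to $\{w=0\}$. Write $\iota_0=(\phi,0)$ and $\iota_1=(\psi,h)$, and likewise for the rival. Then

$$\|\widetilde\phi(x)-\widetilde\psi(y)\|^2+\widetilde h(y)^2=\|\phi(x)-\psi(y)\|^2+h(y)^2. \tag{10}$$

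Mixed differentiation gives $D\widetilde\phi(x)^\top D\widetilde\psi(y)=D\phi(x)^\top D\psi(y)$. The right side is invertible on $U_0\times U_1$, because the true planes are not perpendicular. Fixing $y$ shows that $\widetilde\phi=M\phi+s$ for a constant matrix $M$ and vector $s$.

Now view (10) as a polynomial in $\phi$, which ranges over an open set. Its quadratic terms give $M^\top M=I$, so after a planar isometry $\widetilde\phi=\phi$. Its linear terms then give $\widetilde\psi=\psi$, and its constant terms give $\widetilde h^2=h^2$. Since these are polynomials, $\widetilde h=\pm h$ with one sign. This produces $S$.

Finally, take any rival link. By Lemma 6, its true endpoints lie on one true ray. Since $\widetilde\iota_i=S\circ\iota_i$, they are distinct and their segment is transverse to both planes. It is thus a true link, and $\nabla(\widetilde d\circ S)=\pm\lambda\nabla d_\pi$ along it. The sign is constant on a connected family, so integration proves the depth statement. For unwarped sections, $S$ preserves lengths in $\Pi_0$, so $\lambda=1$. □

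## A.6 Proof of Theorem 3

Constants may depend on $\theta_\star$, $A$, and the class $\Theta$.

**Localization.** The class $\Theta$ is compact under local $C^2$ convergence. Suppose $\Delta(\theta,\theta_\star)=0$. Then the local axes agree, so $\theta$ is a rival near its links, and Theorem 2 applies. The similarity fixes $\Pi_0$ pointwise. It is the identity because both families of links leave upward. Both depths increase along the links, so $\nabla u_0=\nabla u_{0\star}$ on $U_0$.

By compactness, $\Delta(\theta,\theta_\star)\to0$ therefore implies that $\iota_1\to\iota_{1\star}$ and that $u_0\to u_{0\star}$ in $C^2(\overline U_0)$ modulo constants. We remove these constants and take $\epsilon_0$ as small as needed.

**Part (a).** Fix $x_*\in A$. The link coordinates $\Phi=(a,b)$ of $\theta$ are $C^1$-close to those of $\theta_\star$. Hence $\Phi$ has a local inverse on a fixed closed rectangle $I\times I'$ about $\Phi_\star(x_*)$, and this inverse is $C^1$-close to $\Phi_\star^{-1}$. Its image $\mathcal R$ contains a fixed neighborhood of $x_*$ and satisfies a uniform interior cone condition. Put

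$$e=\widetilde u_0-u_0,\quad E=\operatorname{osc}_{\mathcal R}e,\quad \rho=\|\widetilde\iota_1-\iota_1\|_{L^\infty(U_1)},\quad \epsilon=\Delta(\theta,\widetilde\theta).$$

Taylor expansion on cones of small radius $s$ gives $\|\nabla e\|\le C(E/s+s^{\beta-1})$. Optimizing over $s$,

$$\sup_{\mathcal R}\|\nabla e\|^2\le CE^{2-2/\beta}. \tag{11}$$

If $u_i(z)=u_i(z')$, then $\|\widetilde f_i(z)-\widetilde f_i(z')\|\le2\epsilon$, so $|\widetilde u_i(z)-\widetilde u_i(z')|\le2L\epsilon$. Consequently there are functions $\varphi_i$ with

$$\widetilde u_i-u_i=\varphi_i(u_i)+O(\epsilon).$$

By (2), the function $y\mapsto\widetilde u_1(y)-\widetilde u_0(x)-\widetilde c(x,y)$ and its gradient vanish at $\widetilde Tx$. Transversality gives $\|Tx-\widetilde Tx\|\le C(\|\nabla e(x)\|+\rho)$. Evaluate this function at $Tx$ and subtract (2) for $\theta$. With $Q=(\widetilde c^{\,2}-c^2)/2$, we have $\widetilde c-c=Q/c+O(\rho^2)$. Thus, throughout $I\times I'$,

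$$\varphi_1(b)-\varphi_0(a)=\frac Qc(x,Tx)+O\big(\epsilon+E^{2-2/\beta}+\rho^2\big). \tag{12}$$

The polynomial $Q$ has degree at most two and no $x_1^2$ term. On the space of such polynomials, write $K=Q/c$ along the links of $\theta$ and define

$$\mathsf N_\theta(Q)=\sup_{a,a'\in I,\ b,b'\in I'}|K(a,b)-K(a',b)-K(a,b')+K(a',b')|.$$

Since $c_\star^2$ has an $x_1^2$ term, Lemma 8(i) shows that $\mathsf N_{\theta_\star}$ is a norm. The space is finite-dimensional, so by continuity $\|Q\|\le C\mathsf N_\theta(Q)$ for small $\epsilon_0$. The alternating sum annihilates the left side of (12). Therefore

$$\|Q\|\le C(\epsilon+E^{2-2/\beta}+\rho^2).$$

We also have $\rho\le C\|Q\|$. To see this, write $c^2=\|x-\psi(y)\|^2+h(y)^2$. The terms of $Q$ linear in $x$ control $\widetilde\psi-\psi$, and the remaining terms then control $\widetilde h^2-h^2$. Both heights are affine and bounded below by a positive constant on a fixed open set of link endpoints, so this controls $\widetilde h-h$.

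Fixing $b$ in (12) and varying $a$ now gives

$$E+\rho\le C(\epsilon+E^{2-2/\beta}+\rho^2).$$

By localization, $E$ and $\rho$ are small. Since $\beta>2$, the last two terms can be absorbed, giving $E+\rho\le C\epsilon$. Covering the connected set $A$ by finitely many such neighborhoods and using (11), we get

$$\operatorname{osc}_Ae+\sup_A\|\nabla e\|^2\le C\epsilon.$$

For $x\in A$, let $\omega,\widetilde\omega$ be the two ray directions at $(x,0)$. They differ by $O(\|\nabla e(x)\|)$. The two link lengths are close, so both rays extend at least as far as the link of $\theta$. Expand $\widetilde d$ about $(x,0)+t\widetilde\omega$, where its gradient is $\widetilde\omega$. Since $\widetilde\omega\cdot(\omega-\widetilde\omega)=-\|\omega-\widetilde\omega\|^2/2$,

$$(\widetilde d-d)\big((x,0)+t\omega\big)=e(x)+O(\|\nabla e(x)\|^2) \tag{13}$$

along the link. This proves (4).

**Part (b).** The functions $f_i$ lie in a fixed $C^\beta$ ball. Stone (1982) provides estimators with $\max_i\|\widehat f_i-f_i\|_{L^\infty(U_i)}\le Cr_N$ with probability tending to one, uniformly over such a ball.

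From a countable dense subset of $\Theta$, choose $\widehat\theta$ whose mean fields minimize the uniform distance to $(\widehat f_0,\widehat f_1)$ up to $1/N$. Then $\Delta(\widehat\theta,\theta)\le2Cr_N+1/N$ on that event, and part (a) applies for large $N$.

**Part (c).** Put $s=(\log N/N)^{1/(2\beta+2)}$, and choose $M\asymp s^{-2}$ disjoint discs of radius $s$ in $A$, with centers $x_j$. Let $\psi$ be a smooth bump supported in the unit disc with $\psi(0)=1$. For a small fixed $\delta>0$, replace $u_{0\star}$ by

$$u_{0\star}+\delta s^\beta\psi((x-x_j)/s),$$

and extend along rays by (5), slightly beyond both planes.

The ray map is bounded in $C^{\beta-1}$. It converges in $C^1$ to the unperturbed ray map, because $\beta>2$. Its inverse, and hence the gradient of the new depth, are therefore bounded in $C^{\beta-1}$.

The change in depth is supported on the original rays from the $j$th disc. By the calculation in (13), it has size $O(\delta s^\beta)$. Cut it off at a fixed positive distance beyond the two planes, and keep the pose and profiles unchanged. For large $L$ and $N$, this gives $\theta_j\in\Theta$ with $\Delta(\theta_j,\theta_\star)\le\epsilon_0$.

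In each section, the mean changes by $O(\delta s^\beta)$ on a set of area $O(s^2)$. The Kullback–Leibler divergence from $\theta_\star$ is thus at most

$$CN\delta^2s^{2\beta+2}=C\delta^2\log N\le\tfrac1{10}\log M$$

for small $\delta$. Modulo constants, the depths are pairwise separated on $A$ by at least $\delta s^\beta/2=\delta r_N/2$. By Fano's inequality (Tsybakov, 2009), every estimator has depth error at least $\delta r_N/4$, with probability bounded away from zero, under one of these hypotheses. □
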